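# A Short Proof that Random Representations Below the Spark are Almost Surely the Sparsest

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf D$ be a fixed real $N\times L$ matrix of rank $N<L$. Let $\alpha$ have $K$ non-zero entries, with a uniformly random support and independent, continuously distributed values. Elad showed that $\alpha$ is a sparsest representation of $\mathbf D\alpha$ with probability $1-\mathrm{Sig}(K)$, where $\mathrm{Sig}(K)$ is the fraction of $K$-column sets that are linearly dependent. This probability is 1 for $K<\mathrm{Spark}(\mathbf D)$.

The earlier proofs known to us attach a subspace to every competing support and show that it has zero volume. We give a proof that needs neither the volumes nor the list of competitors. Almost surely, the $K$ values are linearly independent over the countable field generated by the entries of $\mathbf D$, and $K$ such numbers cannot be built from fewer than $K$.

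The same observation determines when an equally sparse alternative exists, and gives almost sure uniqueness for $K\le \mathrm{Spark}(\mathbf D)-2$. Two assertions about such alternatives in Elad's manuscript are false as stated. We give a counterexample and prove corrected versions.

**Keywords:** Sparse representation, Uniqueness, Spark, Signature, Linear independence over a subfield.

## 1 Introduction

### 1.1 General - The Sparsest Representation

Fix a dictionary $\mathbf D\in\mathbb R^{N\times L}$ of rank $N<L$, with columns $d_1,\dots,d_L$. A representation of a signal $s$ is a solution of $\mathbf D\beta=s$. Every signal has infinitely many, and the most economical ones solve

$$(P_0)\qquad \min_\beta\ \|\beta\|_0\quad\text{subject to}\quad \mathbf D\beta=s,$$

where $\|\beta\|_0$ counts non-zero entries.

Suppose that we choose $\alpha$ first and set $s=\mathbf D\alpha$. We call $\alpha$ *sparsest* if it solves $(P_0)$, and *unique* if it is the only solution. When it is sparsest but not unique, we speak of a *tie*.

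### 1.2 The Worst Case

Let $\sigma=\mathrm{Spark}(\mathbf D)$ be the size of the smallest linearly dependent set of columns. Two distinct representations of one signal differ in at least $\sigma$ places. Hence $\alpha$ is unique whenever $\|\alpha\|_0<\sigma/2$ [2]. No larger range works for every $\alpha$.

### 1.3 The Typical Case

Elad [1] studied a random $\alpha$ of cardinality $K$, with a uniform support and independent Gaussian values. He introduced the *signature* $\mathrm{Sig}(k)$, the fraction of $k$-column sets that are linearly dependent. His main result is spread over six theorems, which assert the following.

- **(A)** For $K\le N$, $\alpha$ is sparsest with probability $1-\mathrm{Sig}(K)$, and so with probability 1 if $K<\sigma$. For $K>N$, there is always a representation with at most $N$ non-zeros. (Theorems 1, 2(2), 3, 4, 5(1) and 6.)
- **(B)** If $\sigma=N+1$ and $K=N$, there are almost surely $\binom LN-1$ other representations of cardinality $N$. (Theorem 2(1).)
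- **(C)** For $K\le\sigma-2$, $\alpha$ is almost surely unique. (Theorems 3 and 6.)
- **(D)** If $\sigma\le N$, the same holds at $K=\sigma-1$. (The endpoint of Theorem 6.)
- **(E)** For $\sigma\le K\le N$, the probability of a tie is at most the following sum. (Theorem 5(2).)

$$U(K)=\sum_{m=0}^{K-\sigma}(K-m)(L-K+m)\binom Km\,\mathrm{Sig}(K-m).\tag{1}$$

We prove (A), (B) and (C) in full. Assertions (D) and (E) are false. In their place we determine exactly which supports produce ties, and we show that (E) holds once a missing term is added.

### 1.4 The Present Proof and Prior Art

The proofs in [1] use the volumes of subspaces and the Gaussian distributions on them. Related almost sure uniqueness results are due to Candès and Romberg [3] and to Blumensath and Davies [4]. Lai, Li and Mondo [6, Theorem 2.5] prove (C), with the correct range. The most economical treatment we know is Tropp's [5, Section II], from which the almost sure form of our Theorem 1 can also be derived.

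Reduced to its essentials, the argument of [1, 5, 6] has three steps:

1. For each competing support, intersect its span with the span of the true support, and decide whether the intersection is a proper subspace of the latter.
2. Show that the signal almost surely misses a proper subspace, because such a subspace has Lebesgue measure zero and the signal has a density.
3. Take the union over all competing supports.

That argument is already short, and our simplification lies in removing its ingredients. We intersect no subspaces, use no volume, and take no union over competitors. The randomness of the values is used once, through the fact that a continuous random number misses a countable set. One identity, equation (2) below, then handles all competing representations together. The only notion we add is linear independence over a subfield of $\mathbb R$.

The tools are borrowed. Defining "generic" by independence over a countable field is customary in algebraic geometry and rigidity theory. Counting the independent entries of a vector is the rank weight of coding theory [7]. Our deterministic step is a counterpart of the full-rank arguments for interleaved codes [8, 9] and jointly sparse signals [10, 11], as explained in Section 4. Our contribution is to notice that a single random real signal already has full rank in this sense. We are not aware of an earlier proof of Elad's theorem along these lines.

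### 1.5 Outline

Section 2 gives the counterexample to (D) and (E). Section 3 contains the proof, whose core is Sections 3.2 and 3.3. Section 4 relates it to rank methods, and Section 5 concludes.

## 2 Evidence from a Small Dictionary

A small example shows what a correct statement about ties must allow. Take

$$\mathbf D=\begin{pmatrix}1&0&1&0&1&0\\0&1&1&0&2&0\\0&0&0&1&1&0\\0&0&0&0&0&1\end{pmatrix}.$$

Every pair of columns is independent, and the only dependent triple is $\{1,2,3\}$. Thus $N=4$, $L=6$, $\sigma=3$ and $\mathrm{Sig}(3)=1/20$.

Let $K=2=\sigma-1$. The three pairs inside $\{1,2,3\}$ span the same plane, so a signal built on one of them can be rewritten on another. For instance, $ad_1+bd_2=(a-b)d_1+bd_3$. An alternative therefore exists with probability at least $3/15$, while (D) predicts zero.

Let $K=3$. The nine independent triples among the first five columns all span the same space. So do the three triples formed by column 6 and a pair from $\{1,2,3\}$. An alternative therefore exists with probability at least $12/20$, while (E) predicts at most $U(3)=9/20$.

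All these supports are independent, so by Section 3 there is almost surely no sparser representation. The alternatives are therefore ties.

## 3 Theoretical Study

### 3.1 Preliminaries

We fix the cardinality $K$, with $1\le K\le L$. If it is random, as in [1], we condition on it.

The source $\mathcal M$ draws a support $I$ uniformly among the $K$-subsets of $\{1,\dots,L\}$, and then draws the values $x_1,\dots,x_K$ of $\alpha$ on $I$. We assume only that, given $I$ and $x_1,\dots,x_{k-1}$, the value $x_k$ equals any prescribed number with probability zero. Independent Gaussian values satisfy this, as do independent values with any continuous distributions.

Let $\mathbb F$ be the set of real numbers obtainable from 1 and the entries of $\mathbf D$ by finitely many arithmetic operations. It is a countable field. An *$\mathbb F$-combination* is a linear combination with weights in $\mathbb F$. We call a list of real numbers *free* if it is linearly independent over $\mathbb F$, that is, if no member is an $\mathbb F$-combination of the earlier ones. In any vector space, an independent list is no longer than a spanning list. Hence:

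$$(\ast)\qquad K\text{ free numbers cannot all be }\mathbb F\text{-combinations of one list of fewer than }K\text{ numbers.}$$

We write $\mathbf D_I$ and $\alpha_I$ for the restrictions to $I$, and $e_j$ for the coordinate vectors. An index set $I$ is *independent* if the columns of $\mathbf D_I$ are linearly independent in the usual sense. In that case the left inverse $\mathbf D_I^+=(\mathbf D_I^\top\mathbf D_I)^{-1}\mathbf D_I^\top$ is computed by arithmetic operations, so its entries lie in $\mathbb F$.

### 3.2 Part 1: The Random Step

Given $I$ and $x_1,\dots,x_{k-1}$, the $\mathbb F$-combinations of these numbers form a countable set, which is $\{0\}$ when $k=1$. The next value $x_k$ misses this set with probability 1. This proves:

**Lemma 1 (Random values are free).** *If $\alpha$ is drawn from $\mathcal M$, its $K$ values are free with probability 1.*

### 3.3 Part 2: The Deterministic Step

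Now let $\alpha$ be any vector whose $K$ non-zero entries are free, and let $I$ be its support.

#### 3.3.1 Sparser Alternatives

Suppose that $I$ is independent and $\mathbf D\beta=\mathbf D\alpha$. Multiplying by $\mathbf D_I^+$ gives

$$\alpha_I=(\mathbf D_I^+\mathbf D)\,\beta.\tag{2}$$

This expresses $K$ free numbers as $\mathbb F$-combinations of the non-zero entries of $\beta$. By $(\ast)$ we have $\|\beta\|_0\ge K$, so $\alpha$ is sparsest.

Suppose instead that $I$ is dependent. Take a null vector $\delta$ of $\mathbf D$ supported in $I$, with some $\delta_i\neq0$. Then

$$\beta=\alpha-(\alpha_i/\delta_i)\,\delta\tag{3}$$

is a representation supported in $I\setminus\{i\}$, so $\alpha$ is not sparsest.

#### 3.3.2 Equally Sparse Alternatives

Let $I$ be independent. Call $d_j$ a *spare column* for $I$ if $j\notin I$ and $d_j$ is a non-zero vector in the span of $\mathbf D_I$.

A spare column gives a null vector $\delta$ supported in $I\cup\{j\}$, with $\delta_i\ne0$ for some $i\in I$. Then (3) is a different representation with at most $K$ non-zeros, so there is a tie.

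Conversely, suppose that $I$ has no spare column, and that $\beta\neq\alpha$ is a representation with $K$ non-zeros. Since $I$ is independent, $\beta_j\ne0$ for some $j\notin I$. Since $\beta$ is sparsest, $d_j\ne0$. As $d_j$ is not spare, $I'=I\cup\{j\}$ is independent. Subtract $\beta_je_j$ from both representations and repeat (2):

$$(\alpha-\beta_je_j)_{I'}=(\mathbf D_{I'}^+\mathbf D)\,(\beta-\beta_je_j).$$

The left side still contains the $K$ free numbers, while $\beta-\beta_je_j$ has only $K-1$ non-zeros. This contradicts $(\ast)$. We have proved:

**Theorem 1 (Free values, any support).** *Let the non-zero entries of $\alpha$ be free, and let $I$ be its support.*

1. *$\alpha$ is sparsest if and only if $I$ is independent.*
2. *$\alpha$ is unique if and only if $I$ is independent and has no spare column.*

### 3.4 Part 3: Reading Off the Probabilities

By Lemma 1 and Theorem 1, the outcome is almost surely decided by the support. In particular, $\alpha$ is sparsest with probability $1-\mathrm{Sig}(K)$, whatever $K$ and $\sigma$ are. The remaining assertions follow by counting.

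**Top interval: $K>N$.** Some $N$ columns form a basis of $\mathbb R^N$, and they represent every signal.

**Full Spark: $K=N$ and $\sigma=N+1$.** Each $N$-set is a basis and carries exactly one representation. Almost surely $\alpha$ is sparsest, so each of these uses all $N$ of its columns. The $\binom LN$ representations are therefore distinct.

**Bottom interval: $K\le\sigma-2$.** Every $(K+1)$-set is independent. Thus every support is independent and has no spare column.

**Ties: $K\le N$.** Draw $i_1,\dots,i_K,j$ uniformly without replacement, and let $I=\{i_1,\dots,i_K\}$. Let $E$ be the event that $I$ is independent and $I\cup\{j\}$ is dependent. A superset of a dependent set is dependent, so

$$\mathrm{Prob}\{E\}=\mathrm{Sig}(K+1)-\mathrm{Sig}(K).\tag{4}$$

If $I$ is independent and has a spare column, then $j$ selects one with probability at least $1/(L-K)$. Hence $\mathrm{Prob}\{\text{tie}\}\le(L-K)\,\mathrm{Prob}\{E\}$.

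Together these observations prove the main result.

**Theorem 2 (Random values, any Spark).** *Let $\mathbf D\in\mathbb R^{N\times L}$ be fixed, with rank $N<L$ and Spark $\sigma$. Let $\alpha$ be drawn from $\mathcal M$ with cardinality $K$.*

1. *The probability that $\alpha$ is sparsest is $1-\mathrm{Sig}(K)$, which equals 1 for $K<\sigma$. For $K>N$, a representation with at most $N$ non-zeros always exists.*
2. *If $\sigma=N+1$ and $K=N$, there are almost surely exactly $\binom LN-1$ other representations of cardinality $N$.*
3. *If $K\le\sigma-2$, then $\alpha$ is almost surely unique.*
4. *For $K\le N$, the probability of a tie equals the fraction of $K$-sets that are independent and have a spare column. It satisfies*

$$\mathrm{Prob}\{\text{tie}\}\le(L-K)\big(\mathrm{Sig}(K+1)-\mathrm{Sig}(K)\big).\tag{5}$$

### 3.5 Relation to the Original Statements and Experiments

Parts 1–3 of Theorem 2 are (A), (B) and (C). Part 4 replaces (D) and (E), as we now explain.

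**The endpoint (D).** Let $\sigma\ge2$ and $K=\sigma-1$. Removing any column from a dependent $\sigma$-set leaves an independent support for which that column is spare. A tie therefore has probability at least $\sigma/\binom L{\sigma-1}>0$, in every such dictionary. At this cardinality $\alpha$ is still almost surely sparsest, but the range for almost sure uniqueness cannot be extended.

**The bound (E).** A *circuit* is a dependent set whose proper subsets are all independent. Let $c(k)$ be the fraction of $k$-sets that are circuits. On the event $E$, either $I\cup\{j\}$ is a circuit, or one of the $K$ sets $(I\cup\{j\})\setminus\{i_k\}$ is dependent. Each of these is a uniform $K$-set, so $\mathrm{Prob}\{E\}\le K\,\mathrm{Sig}(K)+c(K+1)$. Multiplying by $L-K$ turns the first summand into the $m=0$ term of (1). This proves:

**Theorem 3 (Ties for $\sigma\le K\le N$).** *Under the assumptions of Theorem 2, if $\sigma\le K\le N$, then*

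$$\begin{aligned}\mathrm{Prob}\{\text{tie}\}&\le K(L-K)\,\mathrm{Sig}(K)+(L-K)\,c(K+1)\\&\le U(K)+(L-K)\,c(K+1).\end{aligned}$$

Thus the count in [1] overlooks the circuits of size $K+1$. When there are none, (E) is true, and the first term of its sum already suffices.

**The experiments.** The second experiment in [1] uses an $8\times20$ dictionary with one planted dependency among six columns. Assume, as holds generically, that a set of at most eight columns is dependent only if it contains those six. For $K=5,6,7$, the supports producing ties are then those that contain exactly five of the six. Therefore

$$\mathrm{Prob}\{\text{tie}\}=6\binom{14}{K-5}\Big/\binom{20}K\approx 0.00039,\quad 0.0022,\quad 0.0070,$$

respectively, with equality in (5) each time. A run of 100 trials at $K=5$ shows no tie with probability about $0.96$, which explains why the experiment appeared to support (D).

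**The signature.** Identity (4) holds for all $1\le K<L$, and its left side is non-negative. The signature is therefore non-decreasing, as conjectured in [1].

## 4 Relation to Rank Methods

In the multiple measurement problem one observes $\mathbf Y=\mathbf D\mathbf X$, where $\mathbf X$ has $K$ non-zero rows. Chen and Huo [10] proved uniqueness when $2K<\sigma-1+\mathrm{rank}(\mathbf Y)$. At full rank $K$ this reads $K\le\sigma-2$. The decoder of Metzner and Kapturowski [8] has the same threshold. Its exact condition for success on full-rank errors is that the support remain independent after any one column is added [9], as in Theorem 1. Davies and Eldar [11] remark that the requirement of $K+1$ measurements arises both at full rank and for almost every single signal.

Our proof accounts for this agreement. Given $\mathbf D\alpha=\mathbf D\beta$, expand all entries of $\alpha$ and $\beta$ in a basis of their common $\mathbb F$-span. Each vector becomes a matrix over $\mathbb F$, whose non-zero rows mark its support, and the two matrices have the same product with $\mathbf D$. Lemma 1 says that the matrix of $\alpha$ almost surely has rank $K$.

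Theorem 1 also applies to explicit vectors. If $\mathbf D$ is rational, then $\mathbb F=\mathbb Q$, and the values $\log2,\log3,\log5,\dots$ are free by unique factorization. Placed on any support of size at most $\sigma-2$, in any rational dictionary, they give a unique representation.

## 5 Conclusions

Elad's theorem follows from two elementary facts: a continuous random number misses a countable set, and $K$ independent numbers cannot be spanned by fewer than $K$. For a fixed dictionary and the source $\mathcal M$, a representation is almost surely sparsest when $K\le\sigma-1$, and almost surely unique when $K\le\sigma-2$. Beyond these ranges, its support almost surely decides both questions.

The argument concerns exact representations. Freeness does not survive rounding, so it gives no stability under noise and no guarantee for pursuit algorithms.
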